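\documentclass[11pt]{article}
\usepackage{amssymb, mathtools, amsthm}
\usepackage{fullpage}
\usepackage[ruled, vlined, linesnumbered]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsH}{\epsilon_H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A dimension-free Helmholtz decomposition and\\ second-order points of nearly conservative vector fields}
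\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study vector fields whose Jacobian $J$ satisfies $\|J-J^T\|\le\eta$ in the spectral norm, without assuming that they approximate the gradient of any objective.
We prove that on a convex body of diameter $D$, such a field is a gradient plus a remainder with modulus of continuity $85\,\eta h\log(eD/h)$, in every dimension.
Suppose also that $J$ is $M$-Lipschitz and that the field does not point inward outside a ball of radius $R$.
Then a projected version of the randomized negative curvature method of Li and Wright finds a point where the field has norm $O(\eta R)$ and the symmetric part of $J$ has no eigenvalue below $-O(\eta\log(2+MR/\eta))$.
The expected number of iterations is bounded independently of the dimension, and evaluations may be inexact.
For large $MR/\eta$ and unrestricted dimension, both tolerances are optimal up to constants, even for the existence of such a point.
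We also show that smooth $n$-player games with this asymmetry bound and compact strategy sets of unit diameter have pure $O(\eta\log n)$-equilibria, which is again optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F$ be a smooth vector field on $\R^d$, with Jacobian $J$ and symmetrized Jacobian $S=\frac12(J+J^T)$.
We call $x$ an \emph{$(\epsg,\epsH)$-approximate second-order point} of $F$ if
\begin{equation}\label{eq:2on}
\|F(x)\|\le\epsg,\qquad \lambda_{\min}(S(x))\ge-\epsH .
\end{equation}
For $F=\nabla f$, these are the usual approximate conditions for a local minimizer.
In general, they say that $x$ is nearly an equilibrium of $\dot x=-F(x)$, and that the linearized dynamics expand distances at rate at most $\epsH$.

Li and Wright \cite{LW23} showed how to find such points for $F=\nabla f$ from inexact gradients and Hessians.
Their method gives each negative curvature step a random sign and never evaluates $f$.
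It can therefore be run on any vector field: the simultaneous gradient of a game, a learned update rule, or a surrogate gradient together with its own Jacobian.
Its analysis, however, needs a single function $f$ whose gradient and Hessian are close to all the reported values.
In these examples no such function is given.
What can be observed is the asymmetry of the Jacobian, and we call $F$ \emph{nearly conservative} if
\begin{equation}\label{eq:curl}
\|J(x)-J(x)^T\|\le\eta
\end{equation}
throughout the region of interest.
Does this pointwise condition force an approximate objective to exist? Does it force second-order points to exist, and can they be found?

We answer these questions with bounds that are sharp up to universal constants.
The main result, Theorem~\ref{thm:helmholtz}, says that on a convex body of diameter $D$, condition \eqref{eq:curl} implies
\[
F=\nabla f+Q,\qquad \|Q(x)-Q(y)\|\le 85\,\eta\,\|x-y\|\log\frac{eD}{\|x-y\|}.
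\]
The constant does not depend on the dimension, the shape of the domain, or the size of $J$.
The proof uses linear programming duality.
An obstruction to the decomposition is a stationary Markov chain along which $F$ has large circulation, and a martingale argument shows that no such chain exists.

Random signs are well suited to this decomposition.
The remainder $Q$ can have size $\eta D$, enough to spoil the descent of a short step.
But its first-order effect cancels when the two signs are averaged, and only its modulus of continuity is left.
Section~\ref{sec:algorithm} applies this to fields that have an $M$-Lipschitz Jacobian and satisfy $\ip{F(x)}{x}\ge0$ outside a ball of radius $R$.
With $\kappa=MR/\eta$, we reach
\begin{equation}\label{eq:thresholds}
\epsg=O(\eta R),\qquad \epsH=O(\eta\log(2+\kappa)),
\end{equation}
with an expected iteration bound of the same form as in \cite{LW23}.
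The standard construction of a potential gives only $\epsH=O(\eta\sqrt\kappa)$ for $\kappa\ge1$; see Section~\ref{sec:comparison}.

The logarithm is necessary.
For large $\kappa$, Section~\ref{sec:lower} constructs a high-dimensional field in this class for which $\lambda_{\min}(S(x))\le-\frac1{100}\eta\log\kappa$ at \emph{every} point.
Section~\ref{sec:games} proves a corresponding sharp result for pure equilibria of games.

\subsection{Prior Work}

\paragraph{Second-order points from inexact derivatives.}
Inexact Newton-CG methods are analyzed in \cite{YXRW23}.
Random signs for negative curvature steps appear in \cite{CR19,ACD20}, and \cite{LW23} uses them to decouple the gradient accuracy from $\epsH$.
Our algorithm and its expected descent argument come from \cite{LW23}; our contribution is the function that descends.
The oracle models surveyed in \cite{BCS26} measure errors against an objective that is assumed to exist.
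So does the transfer theorem of \cite{KMJB24}, which fits a nearby convex function to inexact data.

\paragraph{Fields with bounded curl.}
It is classical that a divergence-free field with bounded vorticity is log-Lipschitz \cite{Yud63}.
The proof uses singular integrals, and its constants depend on the dimension and the domain.
A Lipschitz remainder is impossible in general, even in the plane \cite{McM98}.
We give up the requirement that $Q$ be divergence-free.
We know of no earlier dimension-free estimate of this kind.

\paragraph{Extension theorems and martingales.}
Our proof combines several known ideas.
We solve inequalities modeled on the conditions for $C^{1,1}$ extension in Hilbert space \cite{Wel73,LeG09}, with line integrals of $F$ added.
A duality between Hessian bounds and measures on triples of points is developed in \cite{BB24}.
Markov chains were introduced into extension problems by Ball \cite{Bal92}.
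The splitting of a stationary process into forward and backward martingales is due to Lyons and Zheng \cite{LZ88}, and was applied to Ball's theory in \cite{NPSS06}.
We also use truncated variation \cite{Loc13} and successive coarsening of a path, as in Young integration.

\paragraph{Nearly potential games.}
A smooth game has a potential exactly when its Jacobian is symmetric \cite{MS96}.
The roles of the symmetric and antisymmetric parts in learning dynamics are studied in \cite{BRM18}.
Approximate potentials are studied in \cite{COP13,GLZ25,RJP25}.
The last two works bound the error by sums of pairwise asymmetries, whereas we use the spectral norm.
Approximate pure equilibria also exist when all interactions are weak \cite{AS13}; we place no restriction on the symmetric part of the interactions.
Our lower bounds use the discrete Hilbert transform.
A related logarithm appears in Kahan's work on nearly Hermitian matrices \cite{Kah75}.

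\subsection{Notation}

Vectors carry the Euclidean norm and matrices the spectral norm.
The closed ball of radius $r$ about the origin is $B_r$.
A \emph{convex body} is a compact convex set with nonempty interior.
We write $a_+=\max\{a,0\}$, and $\log$ is the natural logarithm.
The letter $C$ and the notation $O(\cdot)$ stand for universal constants.
The line integral of $F$ along a segment is
\[
I(x,y)=\int_0^1\ip{F(x+t(y-x))}{y-x}\,dt .
\]
A \emph{path} is a finite sequence $z=(z_0,\dots,z_N)$ of points.
We put $I(z)=\sum_t I(z_{t-1},z_t)$ and $\len(z)=\sum_t\|z_t-z_{t-1}\|$.

\section{A potential for a nearly conservative field}\label{sec:potential}

We state the decomposition first.
Section~\ref{sec:circulation} bounds the circulation of $F$ along deterministic and random paths, and Section~\ref{sec:duality} converts these bounds into a potential.

\subsection{The decomposition}

\begin{theorem}\label{thm:helmholtz}
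Let $\Omega\subset\R^d$ be a convex body of diameter $D$, and fix $o\in\Omega$.
Suppose that $F$ is $C^1$ near $\Omega$ and satisfies \eqref{eq:curl} on $\Omega$.
Then there is a $C^1$ function $f:\Omega\to\R$ such that $Q:=F-\nabla f$ vanishes at $o$ and, for all $x,y\in\Omega$ with $h=\|x-y\|>0$,
\begin{align}
\|Q(x)-Q(y)\|&\le 85\,\eta\,h\log(eD/h),\label{eq:loglip}\\
\big|f(y)-f(x)-I(x,y)+\ip{Q(x)}{y-x}\big|&\le 14\,\eta\,h^2\log(eD/h).\label{eq:taylor}
\end{align}
In particular, $\|Q\|\le85\,\eta D$ on $\Omega$.
\end{theorem}

If a Hessian is within $\delta$ of $J$, then $\|J-J^T\|\le2\delta$.
Smoothing the function in Theorem~\ref{thm:helmholtz} gives a converse, up to a logarithm that now involves the dimension.
Thus a nearly conservative field and its Jacobian are always inexact derivatives of some objective.

\begin{cor}\label{cor:hessian}
Suppose that $F$ is $C^1$ near $B_{2R}$, and that on $B_{2R}$ its Jacobian is $M$-Lipschitz and satisfies \eqref{eq:curl} with $\eta>0$.
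Then there is a smooth function $\tilde f$ such that, on $B_R$,
\[
\|\nabla\tilde f-F\|\le C\eta R,\qquad \|\nabla^2\tilde f-J\|\le C\eta\log(2d+MR/\eta).
\]
\end{cor}

\subsection{Bounds on circulation}\label{sec:circulation}

Let $\Pi$ be the nearest-point projection onto $\Omega$.
In this section we extend $I$ to all of $\R^d\times\R^d$ by $I(x,y):=I(\Pi x,\Pi y)$.
The extension is continuous and antisymmetric, and $|I(x,y)|\le F_{\max}\|x-y\|$, where $F_{\max}=\max_\Omega\|F\|$.
By Stokes' theorem and \eqref{eq:curl}, the circulation around a triangle in $\Omega$ is at most $\eta$ times its area.
Since $\Pi$ is nonexpansive,
\begin{equation}\label{eq:triangle}
|I(a,b)+I(b,c)+I(c,a)|\le\frac\eta2\|b-a\|\,\|c-a\|\qquad\text{for all }a,b,c\in\R^d .
\end{equation}
By symmetry, any two sides of the triangle may be used on the right.

For a path $z$ and $r>0$, define the truncated variation
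\[
\TV_r(z)=\min\{\len(y):\ \|y_t-z_t\|\le r\text{ for all }t\}.
\]
It is unchanged by translating the path, reversing it, or repeating an entry.
It also satisfies $\TV_{r+r'}(z+z')\le\TV_r(z)+\TV_{r'}(z')$.

\begin{lemma}\label{lem:filling}
Let $r_k=2^{-k}D$. Every path $z$ in $\R^d$ satisfies
\[
|I(z)|\le 6F_{\max}D+\frac{9\eta}{4}\sum_{k\ge1}r_k\TV_{r_k}(z).
\]
\end{lemma}

\begin{proof}
Projection preserves $I(z)$ and does not increase $\TV_r(z)$, so we may assume that $z$ lies in $\Omega$.

Let $y,y'$ be two paths with $\|y_t-y'_t\|\le s$ for all $t$.
The circulations around the triangles $(y_{t-1},y_t,y'_t)$ and $(y_{t-1},y'_t,y'_{t-1})$ add up to
\[
I(y_{t-1},y_t)-I(y'_{t-1},y'_t)+I(y_t,y'_t)-I(y_{t-1},y'_{t-1}).
\]
Summing over $t$ and using \eqref{eq:triangle}, we get
\begin{equation}\label{eq:strip}
|I(y)-I(y')|\le 2F_{\max}s+\frac{\eta s}{2}\big(\len(y)+\len(y')\big).
\end{equation}
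Let $y^0$ be the constant path at $z_0$, which is within $r_0=D$ of $z$.
For $k\ge1$, let $y^k$ attain $\TV_{r_k}(z)$.
Then $I(y^0)=0$ and $I(y^k)\to I(z)$.
Apply \eqref{eq:strip} to $y^k$ and $y^{k+1}$ with $s=\frac32r_k$, and sum over $k\ge0$.
The first terms add up to $6F_{\max}D$.
For $k\ge1$, the coefficient of $\len(y^k)$ is $\frac{3\eta}4(r_k+r_{k-1})=\frac{9\eta}4r_k$.
\end{proof}

The next lemma bounds the truncated variation of a martingale in any dimension. Put
\[
m_r(a)=\min\{2a,\ a^2/(2r)\}.
\]

\begin{lemma}\label{lem:martingale}
Let $s_1,\dots,s_N$ be bounded random vectors adapted to a filtration $\{\mathcal F_t\}$.
Put $b_t=\E[s_t\mid\mathcal F_{t-1}]$ and $X_t=\sum_{i\le t}(s_i-b_i)$, with $X_0=0$.
Then $\E\TV_r(X)\le\sum_t\E\,m_r(\|s_t\|)$.
\end{lemma}

\begin{proof}
Let $\psi(u)=\|u\|^2/(2r)$ for $\|u\|\le r$, and $\psi(u)=\|u\|-r/2$ otherwise.
This function is convex, and its gradient is $(1/r)$-Lipschitz with norm at most $1$. Hence
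\begin{equation}\label{eq:huber}
\psi(v+s)\le\psi(v)+\ip{\nabla\psi(v)}{s}+m_r(\|s\|).
\end{equation}
Set $Y_0=0$, and let $Y_t$ be the point nearest to $Y_{t-1}$ in the ball of radius $r$ about $X_t$.
Write $U_t=X_t-Y_t$.
Checking the cases $\|X_t-Y_{t-1}\|\le r$ and $\|X_t-Y_{t-1}\|>r$ gives
\[
\|Y_t-Y_{t-1}\|+\psi(U_t)=\psi(X_t-Y_{t-1})=\psi(v+s_t),\qquad v:=U_{t-1}-b_t .
\]
The vector $v$ is $\mathcal F_{t-1}$-measurable, and $\psi(v)+\ip{\nabla\psi(v)}{b_t}\le\psi(U_{t-1})$ by convexity.
Therefore \eqref{eq:huber} yields
\[
\E\|Y_t-Y_{t-1}\|+\E\psi(U_t)\le\E\psi(U_{t-1})+\E\,m_r(\|s_t\|).
\]
Sum over $t$, and use $\psi(U_0)=0\le\psi(U_N)$ and $\TV_r(X)\le\len(Y)$.
\end{proof}

The dual variables in the proof of Theorem~\ref{thm:helmholtz} will have the following form.

\begin{defn}
A random triple $(x,w,y)$ of points of $\R^d$, taking finitely many values, is \emph{balanced} if $x$ and $y$ have the same law and $\E[w\mid x=p]=\E[w\mid y=p]$ for every $p$ in the support of that law.
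\end{defn}

Define $\varphi(a)=a^2\big(1+(\log(D/a))_+\big)$ for $a>0$, and $\varphi(0)=0$.
This function is increasing, and $\varphi(2a)\le4\varphi(a)$.

\begin{lemma}\label{lem:balanced}
Every balanced triple satisfies
\[
\E\big[I(x,w)+I(w,y)\big]\le14\,\eta\,\E\big[\varphi(\|w-x\|)+\varphi(\|w-y\|)\big].
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the law of the triple and $\nu$ the common law of $x$ and $y$. Put
\[
b(p)=\E[w-x\mid x=p]=\E[w-y\mid y=p].
\]
Draw $x_0$ from $\nu$.
Given the past, draw $(w_t,x_{t+1})$ from $\pi$ conditioned on $x=x_t$.
Each triple $(x_t,w_t,x_{t+1})$ then has law $\pi$, and the path $z=(x_0,w_0,x_1,\dots,w_{N-1},x_N)$ has probability
\[
\prod_{t=0}^{N-1}\pi(x_t,w_t,x_{t+1})\Big/\prod_{t=1}^{N-1}\nu(x_t).
\]
This formula shows that, given $x_{t+1}$ and all later entries, $(x_t,w_t)$ has the law $\pi$ conditioned on $y=x_{t+1}$.
Consequently
\[
\xi_t=w_t-x_t-b(x_t)\qquad\text{and}\qquad \xi'_t=w_t-x_{t+1}-b(x_{t+1})
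\]
are martingale differences, the first in forward time and the second in reversed time.

The increments of $z$ are alternately $\xi_t+b(x_t)$ and $-\xi'_t-b(x_{t+1})$.
Up to translation, $z$ is therefore the sum of three paths:
\begin{itemize}
\item $Z^1$, with increments $\xi_0,0,\xi_1,0,\dots,\xi_{N-1},0$;
\item $Z^2$, with increments $0,-\xi'_0,0,-\xi'_1,\dots,0,-\xi'_{N-1}$;
\item $Z^3=(-b(x_0),0,-b(x_1),0,\dots,0,-b(x_N))$.
\end{itemize}
Write $\mu_r=\E[m_r(\|w-x\|)+m_r(\|w-y\|)]$.
Lemma~\ref{lem:martingale}, applied to $Z^1$ and to the reversal of $Z^2$, gives
\[
\E\TV_r(Z^1)+\E\TV_r(Z^2)\le N\mu_r .
\]
Moving each entry of $Z^3$ toward the origin by a distance of at most $r$ shows that
\[
\TV_r(Z^3)\le\sum_{t=0}^{N-1}\Big[(\|b(x_t)\|-r)_++(\|b(x_{t+1})\|-r)_+\Big].
\]
By Jensen's inequality and $(a-r)_+\le\frac12m_r(a)$, the right side has expectation at most $\frac12N\mu_r$. Hence
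\begin{equation}\label{eq:tvchain}
\E\TV_{3r}(z)\le\tfrac32N\mu_r .
\end{equation}

It remains to sum over scales.
For $a>0$, at most $(\log_2(D/a))_+$ indices $k\ge1$ have $r_k>a$, and the other $r_k$ add up to at most $2a$. So
\[
\sum_{k\ge1}r_k\,m_{r_k/3}(a)=\sum_{k\ge1}\min\{2ar_k,\tfrac32a^2\}\le\tfrac32a^2(\log_2(D/a))_++4a^2\le4\varphi(a).
\]
Combining this with Lemma~\ref{lem:filling} and \eqref{eq:tvchain}, we obtain
\[
N\,\E[I(x,w)+I(w,y)]=\E I(z)\le6F_{\max}D+\tfrac{27}{2}\eta N\,\E\big[\varphi(\|w-x\|)+\varphi(\|w-y\|)\big].
\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

\subsection{Construction of the potential}\label{sec:duality}

\begin{proof}[Proof of Theorem~\ref{thm:helmholtz}]
To each $p\in\R^d$ attach unknowns $(a_p,v_p)\in\R\times\R^d$ and a local model
\[
\ell_p(w)=a_p+I(p,w)-\ip{v_p}{w-p}.
\]
Consider the system of linear inequalities
\begin{equation}\label{eq:system}
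\ell_x(w)-\ell_y(w)\le14\,\eta\big[\varphi(\|w-x\|)+\varphi(\|w-y\|)\big],\qquad x,w,y\in\R^d .
\end{equation}

\emph{Every finite subsystem is solvable.}
Otherwise, Farkas' lemma gives a probability distribution on its triples $(x,w,y)$ for which all unknowns cancel from the averaged inequality, and the resulting numerical inequality is false.
Cancellation of $a_p$ and of $v_p$ means that
\[
\Prob(x=p)=\Prob(y=p),\qquad \E[(w-p)\mathbf 1_{\{x=p\}}]=\E[(w-p)\mathbf 1_{\{y=p\}}].
\]
The triple is thus balanced.
The averaged left side is $\E[I(x,w)+I(w,y)]$, so the numerical inequality is true by Lemma~\ref{lem:balanced}, a contradiction.

\emph{The full system is solvable.}
Adding one affine function to all the $\ell_p$ preserves \eqref{eq:system}, so in any subsystem we may require $(a_o,v_o)=0$.
For $p\ne o$, the inequalities with $\{x,y\}=\{p,o\}$ and $w\in\{p,p+e_1,\dots,p+e_d\}$ then confine $(a_p,v_p)$ to a compact box $K_p$.
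Put $K_o=\{0\}$.
Any finite subsystem can be enlarged by these inequalities for each of its unknowns, so it has a solution in $\prod_pK_p$.
This product is compact, and each inequality defines a closed subset of it.
The finite intersection property gives a solution of \eqref{eq:system}.

\emph{The solution has the stated properties.}
Set $f(p)=a_p$ and $Q(p)=v_p$.
Let $x,y\in\Omega$ and $h=\|x-y\|>0$.
The triples $(x,y,y)$ and $(y,y,x)$ give $|\ell_x(y)-f(y)|\le14\eta\varphi(h)$, which is \eqref{eq:taylor}.
As $h\to0$, we have $\varphi(h)/h\to0$ and $(I(x,y)-\ip{F(x)}{y-x})/h\to0$.
So $f$ is differentiable on $\Omega$, with $\nabla f=F-Q$.

Now let $u$ be a unit vector and $w=x+hu$. Then
\[
\big[\ell_x(w)-\ell_y(w)\big]-\big[\ell_x(x)-\ell_y(x)\big]=I(x,w)+I(w,y)+I(y,x)-h\ip{Q(x)-Q(y)}{u}.
\]
By \eqref{eq:system}, the two brackets are at most $14\eta(\varphi(h)+\varphi(2h))\le70\eta\varphi(h)$ and $14\eta\varphi(h)$ in absolute value.
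By \eqref{eq:triangle}, the circulation on the right is at most $\frac12\eta h^2$ in absolute value.
Hence $h\|Q(x)-Q(y)\|\le85\eta\varphi(h)$.
This is \eqref{eq:loglip}, and it shows that $f$ is $C^1$.
The bound on $\|Q\|$ follows because $h\log(eD/h)\le D$ for $h\le D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hessian}]
Apply Theorem~\ref{thm:helmholtz} on $B_{2R}$, and put $\tau=\min\{R/2,\eta/M\}$.
Let $\rho$ be the product of $d$ copies of a fixed smooth even density, scaled to have support in $[-\tau/\sqrt d,\tau/\sqrt d]$.
Then $\rho$ is supported in $B_\tau$, and $\int|\partial_u^2\rho|\le Cd^2/\tau^2$ for every unit vector $u$.

Set $\tilde f=f*\rho$ and $\tilde Q=Q*\rho$, so that $\nabla\tilde f=F*\rho-\tilde Q$.
On $B_{3R/2}$ we have
\[
\|F*\rho-F\|\le M\tau^2\le\eta R,\quad \|J*\rho-J\|\le\eta,\quad \|\tilde Q\|\le C\eta R,\quad \|\partial_u^2\tilde Q\|\le C\eta Rd^2/\tau^2,
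\]
and $\tilde Q$ inherits \eqref{eq:loglip}.
For $x\in B_R$, compare $\partial_u\tilde Q(x)$ with the difference quotient of step $t=\tau^2/(Rd^2)\le R/4$.
This gives $\|\partial_u\tilde Q(x)\|\le85\eta\log(4eR/t)+C\eta$.
Since $R/t=d^2\max\{2,MR/\eta\}^2$, both claims follow.
\end{proof}

\section{Expected descent without an objective}\label{sec:algorithm}

We now use the potential to analyze the method of \cite{LW23} on a nearly conservative field.
The potential appears only in the analysis and is never computed.
We then show that the resulting tolerances cannot be improved.

\subsection{Algorithm and Assumptions}

An outward condition on the field takes the place of a lower bound on the objective.

\begin{assump}\label{assump:field}
The field $F$ is $C^1$ near $B_{4R}$.
On $B_{4R}$, its Jacobian is $M$-Lipschitz and satisfies $\|J\|\le L$ and \eqref{eq:curl}.
Moreover, $\ip{F(x)}{x}\ge0$ whenever $R\le\|x\|\le4R$.
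\end{assump}

We allow the same evaluation errors as \cite{LW23}, now measured against $F$ and $S$.

\begin{assump}\label{assump:oracle}
At iteration $k$, the algorithm has access to a vector $g_k$, a symmetric matrix $H_k$, and a unit vector $p_k$ such that
\[
\|g_k-F(x_k)\|\le\tfrac13\max\{\epsg,\|g_k\|\},\qquad \|H_k-S(x_k)\|\le\tfrac29\epsH,
\]
and $\lambda_k:=p_k^TH_kp_k\le\lambda_{\min}(H_k)+\frac19\epsH$.
These quantities may depend arbitrarily on the past. The sign $\sigma_k$ is drawn afterwards, independently.
\end{assump}

Algorithm~\ref{alg:main} is the short-step method of \cite{LW23} with a projection added.

\medskip
\begin{algorithm}[H]
\caption{Randomized negative curvature method for a vector field}\label{alg:main}
Given $\epsg,\epsH,L,M,R>0$, set $x_0=0$\;
\For{$k=0,1,2,\dotsc$}{
\uIf{$\|g_k\|>\epsg$}{$s_k=-g_k/L$\;}
\uElseIf{$\lambda_k<-\epsH$}{$s_k=(2\epsH/M)\,\sigma_kp_k$, with $\sigma_k$ uniform on $\{\pm1\}$\;}
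\Else{return $x_k$\;}
$x_{k+1}=$ projection of $x_k+s_k$ onto $B_R$\;
}
\end{algorithm}

\subsection{Bound on expected stopping time}

Define
\[
\Delta=\max_{x\in B_R}\big(-I(0,x)\big),\qquad C_0=5\cdot10^4 .
\]
For a gradient field, $\Delta$ is the initial optimality gap on $B_R$.
We have not tried to optimize $C_0$.

\begin{theorem}\label{thm:algorithm}
Suppose that Assumptions~\ref{assump:field} and \ref{assump:oracle} hold, and that
\begin{equation}\label{eq:tolerances}
\epsg\ge C_0\,\eta R,\qquad C_0\,\eta\log(eMR/\epsH)\le\epsH\le MR .
\end{equation}
Then Algorithm~\ref{alg:main} stops almost surely and returns a $(\frac43\epsg,\frac43\epsH)$-approximate second-order point of $F$.
Its stopping iteration $T$ satisfies
\[
\E T\le(\Delta+44\,\eta R^2)\max\left\{\frac{12L}{\epsg^2},\ \frac{9M^2}{\epsH^3}\right\}.
\]
\end{theorem}

\begin{cor}\label{cor:existence}
Under Assumption~\ref{assump:field} with $\eta>0$, some $x\in B_R$ satisfies
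\[
\|F(x)\|\le C\eta R,\qquad \lambda_{\min}(S(x))\ge-C\eta\log(2+MR/\eta).
\]
\end{cor}

\begin{proof}
Increase $M$ if necessary so that $\kappa=MR/\eta\ge10^6$.
Then $\epsg=C_0\eta R$ and $\epsH=C_0\eta\log\kappa$ satisfy \eqref{eq:tolerances}.
Apply Theorem~\ref{thm:algorithm} with exact evaluations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
At a returned point, $\|F(x_k)\|\le\epsg+\frac13\epsg$ and $\lambda_{\min}(S(x_k))\ge-(1+\frac19+\frac29)\epsH$.
It remains to bound $T$.

By Brouwer's theorem and the outward condition, $F$ has a zero in $B_R$, so $\|F\|\le2LR$ on $B_R$.
If $\|g_k\|>\epsg$, then $\|g_k\|\le\frac32\|F(x_k)\|$, and so $\|s_k\|\le3R$.
A negative curvature step has length $2\epsH/M\le2R$.
In both cases $x_k+s_k\in B_{4R}$.

Apply Theorem~\ref{thm:helmholtz} with $\Omega=B_{4R}$, $D=8R$ and $o=0$, and put
\[
\Phi(x)=f(x)+340\,\eta\|x\|^2 .
\]
Then $\nabla\Phi(x)=F(x)-Q(x)+680\eta x$, with $\|Q\|\le680\eta R$.
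It follows that $\ip{\nabla\Phi(x)}{x}\ge0$ for $R\le\|x\|\le4R$, so the projection in Algorithm~\ref{alg:main} never increases $\Phi$.
It also follows that $\|\nabla\Phi-F\|\le3400\eta R\le\epsg/12$ on $\Omega$.

If $\|g_k\|>\epsg$, then $\ip{F(x_k)}{g_k}\ge\frac23\|g_k\|^2$, and
\begin{align*}
\Phi(x_{k+1})-\Phi(x_k)&\le\ip{F(x_k)}{s_k}+\frac L2\|s_k\|^2+\frac{\epsg}{12}\|s_k\|\\
&\le\Big(-\frac23+\frac12+\frac1{12}\Big)\frac{\|g_k\|^2}{L}\le-\frac{\epsg^2}{12L}.
\end{align*}

For a negative curvature step, put $h=2\epsH/M$.
We have $p_k^TS(x_k)p_k\le-\frac79\epsH$, so Lipschitz continuity of $J$ gives
\[
I(x_k,x_k+s_k)\le\ip{F(x_k)}{s_k}-\frac7{18}\epsH h^2+\frac M6h^3=\ip{F(x_k)}{s_k}-\frac{\epsH h^2}{18}.
\]
Since $\log(eD/h)\le3\log(eMR/\epsH)$, inequalities \eqref{eq:taylor} and \eqref{eq:tolerances} yield
\begin{align*}
\Phi(x_{k+1})-\Phi(x_k)&\le\ip{\nabla\Phi(x_k)}{s_k}-\frac{\epsH h^2}{18}+(42+340)\,\eta h^2\log\frac{eMR}{\epsH}\\
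&\le\ip{\nabla\Phi(x_k)}{s_k}-\frac{\epsH h^2}{36}.
\end{align*}
The first term has conditional mean zero, and $\epsH h^2/36=\epsH^3/(9M^2)$.

Each step therefore lowers $\Phi$ in conditional expectation by at least $\gamma=\min\{\epsg^2/(12L),\epsH^3/(9M^2)\}$.
For $x\in B_R$, inequality \eqref{eq:taylor} and $Q(0)=0$ give
\[
\Phi(0)-\Phi(x)\le-I(0,x)+14\eta R^2\log(8e)\le\Delta+44\eta R^2 .
\]
Hence $\gamma\,\E\min\{T,k\}\le\Phi(0)-\E\Phi(x_{\min\{T,k\}})\le\Delta+44\eta R^2$ for every $k$.
Letting $k\to\infty$ completes the proof.
\end{proof}

\subsection{Necessity of the tolerances}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal $\kappa_0$ such that the following hold for all $\eta,M,R>0$ with $\kappa=MR/\eta\ge\kappa_0$.
\begin{enumerate}[(i)]
\item In some dimension $d\le\kappa$, there is a field satisfying Assumption~\ref{assump:field}, for some $L$, such that $\lambda_{\min}(S(x))\le-\frac1{100}\eta\log\kappa$ for every $x\in\R^d$.
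\item There is a field on $\R^2$ satisfying Assumption~\ref{assump:field}, for some $L$, such that $\|F(x)\|\le\eta R/4$ implies $\lambda_{\min}(S(x))\le-MR/32$.
\end{enumerate}
\end{theorem}

Thus, for $\kappa\ge\kappa_0$ and $\epsH<MR/32$, a point satisfying \eqref{eq:2on} can be guaranteed in all dimensions only if $\epsg>\eta R/4$ and $\epsH\ge\frac1{100}\eta\log\kappa$.
This matches Corollary~\ref{cor:existence}.

For part (i), we first construct a field on a cube that is unstable at every vertex.
We then fold $\R^n$ periodically onto the cube.

\begin{fact}[Hilbert's inequality; see \cite{MV74}]\label{fact:hilbert}
The antisymmetric $n\times n$ matrix $A$ with $A_{ii}=0$ and $A_{ij}=1/(j-i)$ for $j\ne i$ satisfies $\|A\|\le\pi$.
\end{fact}

Let $\mathcal C\subset\{\pm1\}^n$ consist of the sequences $s_1,\dots,s_n$ with at most one change of sign.
Let $W$ be the multilinear polynomial whose value at $s\in\{\pm1\}^n$ is $4n$ times the Hamming distance from $s$ to $\mathcal C$.
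Define
\begin{equation}\label{eq:Gamma}
\Gamma(y)=Ay+\nabla W(y).
\end{equation}

\begin{lemma}\label{lem:cube}
Let $n\ge2$. For every $s\in\{\pm1\}^n$ there is an index $i$ with $s_i\Gamma_i(s)\ge\log n$.
\end{lemma}

\begin{proof}
Let $s^i$ denote $s$ with entry $i$ flipped.
By multilinearity, $s_i\partial_iW(s)=\frac12(W(s)-W(s^i))$.
If $s\notin\mathcal C$, choose $i$ so that $s^i$ is closer to $\mathcal C$.
Then $s_i\Gamma_i(s)\ge2n-|(As)_i|\ge n$.

If $s\in\mathcal C$, choose $i$ so that $s_j=-s_i$ for $j<i$ and $s_j=s_i$ for $j\ge i$.
Then $s^i\in\mathcal C$ as well, and
\[
s_i\Gamma_i(s)=s_i(As)_i=\sum_{j\ne i}\frac1{|j-i|}\ge\sum_{m=1}^{n-1}\frac1m\ge\log n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $n\ge3$, $\lambda=\log n-1$ and $\delta=1/(10n^3)$.
Let $\rho$ be a fixed smooth probability density, scaled to have support in $[-\delta,\delta]$.
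Let $\theta$ be the convolution of $\rho$ with the triangle wave $1-\dist(t,4\Z)$.
Let $\zeta$ be the convolution of $\rho$ with the $2$-periodic function equal to $1-t$ on $(0,2)$.
Then $|\theta|,|\theta'|,|\zeta|\le1$, and
\[
\theta''(t)=-2\sum_{k\in\Z}(-1)^k\rho(t-2k),\qquad \zeta'(t)=-1+2\sum_{k\in\Z}\rho(t-2k).
\]
For $x\in\R^n$, put $y=(\theta(x_1),\dots,\theta(x_n))$ and define
\[
F_i(x)=\theta'(x_i)\,\Gamma_i(y)+\lambda\zeta(x_i)+x_i .
\]

\emph{Asymmetry.}
For $j\ne i$ we have $J_{ij}=\theta'(x_i)\theta'(x_j)(A_{ij}+\partial_i\partial_jW(y))$.
So $J-J^T=2\Theta A\Theta$, where $\Theta$ is the diagonal matrix with entries $\theta'(x_i)$.
Fact~\ref{fact:hilbert} gives $\|J-J^T\|\le2\pi$.

\emph{Size and smoothness.}
On $[-1,1]^n$, every partial derivative of a multilinear polynomial is bounded by the polynomial's largest absolute value at a vertex.
Hence $\Gamma_i$ and all its partial derivatives are bounded by $5n^2$ there.
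It follows that $\|F(x)-x\|\le R_n:=6n^3$, and so $\ip{F(x)}{x}\ge0$ for $\|x\|\ge R_n$.
The second partial derivatives of $F_i$ are $O(n^2\delta^{-2})=O(n^8)$.
Thus $J$ is $M_n$-Lipschitz with $M_n=O(n^{10})$.

\emph{Negative curvature.}
Since $\partial_i\Gamma_i=0$,
\begin{equation}\label{eq:diag}
J_{ii}(x)=1-\lambda+2\sum_{k\in\Z}\rho(x_i-2k)\big(\lambda-(-1)^k\Gamma_i(y)\big).
\end{equation}
If some $x_i$ is farther than $\delta$ from $2\Z$, the sum vanishes and $J_{ii}(x)=1-\lambda$.
Otherwise there are integers $k_j$ with $|x_j-2k_j|\le\delta$ for all $j$.
Put $s_j=(-1)^{k_j}$, so that $|y_j-s_j|\le2\delta$.
For the index $i$ of Lemma~\ref{lem:cube},
\[
s_i\Gamma_i(y)\ge\log n-n\cdot5n^2\cdot2\delta=\lambda,
\]
and the sum in \eqref{eq:diag} is nonpositive.
In either case $\lambda_{\min}(S(x))\le\min_iJ_{ii}(x)\le2-\log n$.

\emph{Scaling.}
The field $x\mapsto\frac{\eta R}{2\pi R_n}F(R_nx/R)$ satisfies \eqref{eq:curl}, and it satisfies the outward condition for $\|x\|\ge R$.
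Its Jacobian has Lipschitz constant at most $\eta M_nR_n/(2\pi R)\le C_1n^{13}\eta/R$, for a universal $C_1\ge1$.
This is at most $M$ when $n=\lfloor(\kappa/C_1)^{1/13}\rfloor$.
Its symmetrized Jacobian has, at every point, an eigenvalue at most $-\frac\eta{2\pi}(\log n-2)$.
Since $26\pi<100$, the claim follows for large $\kappa$.

(ii) With $x^\perp=(-x_2,x_1)$, take
\[
F(x)=\frac{MR}{24}\Big(\frac{\|x\|^2}{R^2}-1\Big)x+\frac\eta2x^\perp .
\]
The first term is a gradient, so $\|J-J^T\|=\eta$, and the outward condition is immediate.
The Jacobian of $\|x\|^2x$ is $24R$-Lipschitz on $B_{4R}$, so $J$ is $M$-Lipschitz there.
If $\|F(x)\|\le\eta R/4$, then $\|x\|\le R/2$, because the two terms are orthogonal.
At such a point $\lambda_{\min}(S(x))=\frac{MR}{24}(\|x\|^2/R^2-1)\le-MR/32$.
\end{proof}

\begin{remark}
The logarithm in Theorem~\ref{thm:helmholtz} is also optimal.
Suppose that \eqref{eq:loglip} held in all dimensions with $85\log(eD/h)$ replaced by $\omega(D/h)$, where $\omega$ is nondecreasing and $\omega(t)/\log t\to0$ as $t\to\infty$.
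Integrating along a segment would give \eqref{eq:taylor} with $14\log(eD/h)$ replaced by $\int_0^1u\,\omega(D/(uh))\,du$, which is again of smaller order than $\log(D/h)$.
For large $\kappa$, the proof of Theorem~\ref{thm:algorithm} would then apply with $\epsH=\frac1{200}\eta\log\kappa$ and a sufficiently large $\epsg$.
This contradicts Theorem~\ref{thm:lower}(i).
\end{remark}

\section{Comparison with previous results}\label{sec:comparison}

For $\eta=0$, the bound of Theorem~\ref{thm:algorithm} is twice the expectation bound of \cite{LW23}, with the same allowances for evaluation error.
We assume the outward condition, whereas \cite{LW23} needs only an objective that is bounded below.

For $\eta>0$, one could try to apply earlier analyses to the radial potential $f_0(x)=I(0,x)$ of the Poincar\'e lemma.
It satisfies
\[
\nabla f_0(x)-F(x)=\int_0^1t\,\big(J(tx)^T-J(tx)\big)x\,dt,
\]
so its gradient error is $O(\eta R)$, as in Theorem~\ref{thm:helmholtz}.
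Differentiating this identity, however, bounds the Hessian error only by $O(\eta+MR)$.
If only the gradient bound is used, a step of length $h=2\epsH/M$ gains an amount of order $\epsH h^2$ and may lose an amount of order $\eta Rh$.
That argument needs $\epsH$ to be at least of order $\sqrt{M\eta R}=\eta\sqrt\kappa$.

The same restriction arises in the analysis of \cite{YXRW23}, where the sign of the step is chosen from the gradient estimate.
As explained in \cite[Section~3]{LW23}, that analysis requires a gradient error of $O(\epsH^2/M)$.
A better potential does not help here.
Integration around a circle shows that the rotation $\frac\eta2x^\perp$ is at uniform distance at least $\eta R/2$ from every gradient on $B_R$.
Our improvement from $\sqrt\kappa$ to $\log\kappa$ thus uses both ingredients.
The random sign removes the effect of $Q(x_k)$, and Theorem~\ref{thm:helmholtz} controls the change of $Q$ along the step.

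\section{Games}\label{sec:games}

Consider a game in which player $i\in\{1,\dots,n\}$ chooses $x_i$ in a compact convex set $X_i$ and pays $c_i(x)$.
The costs are $C^2$ near $X=\prod_iX_i$ and need not be convex.
The field of the game is $F=(\nabla_{x_1}c_1,\dots,\nabla_{x_n}c_n)$.
A profile is a \emph{pure $\alpha$-equilibrium} if no player can save more than $\alpha$ by deviating alone.

In $t$ unilateral moves, a profile travels a distance of order at most $\sqrt t$, as a martingale typically does.
The same logarithm therefore appears, now without randomness.

\begin{theorem}\label{thm:games}
Suppose that each $X_i$ has diameter at most $D_0$ and that \eqref{eq:curl} holds on $X$.
Put $\alpha=\frac14\eta D_0^2\log_2(4n)$.
\begin{enumerate}[(i)]
\item There is a bounded $\Psi:X\to\R$ such that $|\Psi(y)-\Psi(x)-(c_i(y)-c_i(x))|\le\alpha$ whenever $x$ and $y$ differ only in the strategy of player $i$.
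\item For any nonempty closed sets $Y_i\subset X_i$, the game restricted to $\prod_iY_i$ has a pure $\alpha$-equilibrium.
\item For every $n\ge2$ there is such a game, with $\eta=2\pi$, $X_i=[-1,1]$ and $Y_i=\{\pm1\}$, in which at every profile of $\prod_iY_i$ some player can save at least $2\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Call a path in $X$ \emph{unilateral} if each step changes the strategy of at most one player.
On such a path, $\|z_t-z_s\|^2\le D_0^2\min\{|t-s|,n\}$.
Suppose that it has $N=2^m$ steps, and delete every second vertex repeatedly.
Round $k=0,\dots,m-1$ removes $N/2^{k+1}$ triangles, so \eqref{eq:triangle} gives
\[
|I(z)-I(z_0,z_N)|\le\frac{N\eta D_0^2}{4}\sum_{k\ge0}\min\{1,n2^{-k}\}\le N\alpha .
\]
The last inequality holds because the sum equals $\log_2n+u+2^{1-u}\le\log_2n+2$, where $u=\lceil\log_2n\rceil-\log_2n\in[0,1)$.
Now let $z$ be a closed unilateral path with $q$ steps.
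Traversing it periodically and letting $m\to\infty$ shows that $|I(z)|\le q\alpha$.

Fix a base profile.
Let $\Psi(x)$ be the infimum of $I(z)+q\alpha$ over all unilateral paths $z$ from the base to $x$, where $q$ is the number of steps of $z$.
Any two profiles are joined in $n$ steps, so the bound for closed paths gives $|\Psi|\le n(D_0\max_X\|F\|+\alpha)$.
If $x$ and $y$ differ only for player $i$, appending one step gives $\Psi(y)\le\Psi(x)+I(x,y)+\alpha$.
The same holds with $x$ and $y$ exchanged, and $I(x,y)=c_i(y)-c_i(x)$.

(ii) By (i), a profile at which $\Psi$ is within $1/j$ of its infimum over $\prod_iY_i$ is a pure $(\alpha+1/j)$-equilibrium of the restricted game.
Take a limit point as $j\to\infty$ and use continuity of the costs.

(iii) Let $c_i(y)=y_i(Ay)_i+W(y)$.
The field of this game is $\Gamma$ from \eqref{eq:Gamma}, whose asymmetry is $2\|A\|\le2\pi$.
Since $c_i$ is affine in $y_i$, flipping $s_i$ saves player $i$ exactly $2s_i\Gamma_i(s)$.
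Lemma~\ref{lem:cube} gives the claim.
\end{proof}

\begin{remark}
For the network game $c_i(x)=u_i(x_i)+x_i\sum_{j\ne i}G_{ij}x_j$ on $[-1,1]^n$, Theorem~\ref{thm:games} gives $\alpha=\|G-G^T\|\log_2(4n)$.
The potential obtained by symmetrizing $G$ has error $\max_i\sum_j|G_{ij}-G_{ji}|$.
If $G$ is an arbitrary symmetric matrix plus a matrix of independent random signs, then with high probability the first bound is $O(\sqrt n\log n)$, while the second is of order $n$.
\end{remark}

\section{Conclusion}

On a convex body, a vector field with nearly symmetric Jacobian is a gradient plus a log-Lipschitz remainder, with a constant that is independent of the dimension.
For fields with a Lipschitz Jacobian and an outward condition, this lets the randomized method of Li and Wright work without any given objective.
The method then reaches, up to constants, the smallest tolerances at which second-order points are guaranteed to exist in all dimensions.
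Our potential is obtained by duality and compactness, and we do not give an efficient way to evaluate it.
Our logarithmic lower bound uses a dimension that grows with $MR/\eta$, so the sharp curvature tolerance in a fixed dimension is not determined here.

\end{document}
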